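# GLOBAL CONVERGENCE OF THE NONLINEAR BIGRADIENT ALGORITHM FOR ROBUST PCA AND MCA UNDER AN ORDERING CONDITION

Claude

*Autonomous unpublished manuscript*

The hierarchic bigradient algorithm of Wang and Karhunen learns several principal or minor eigenvectors. Its original convergence theorem concerns the averaged differential equation of the linear rule. Here the stochastic algorithm itself is analyzed, with a nonlinear and possibly discontinuous learning function. The inputs are independent and identically distributed. The Hebbian term is assumed to have finite variance, to excite the wanted directions, and to have a mean that satisfies an ordering condition. An example is the hard-limiting rule for a nondegenerate elliptical distribution with finite variance and simple wanted eigenvalues. The weights converge almost surely from every nearly orthonormal start, saddle points included, if the gains decay as $k^{-\rho}$, $1/2<\rho<1$, and oversized updates are skipped. With tuned gains, the unmodified algorithm has mean-square error $O(1/k)$ outside an event of prescribed probability. In the example, with the other parameters fixed, the error in dimension $n$ is $O(n/k)$ after $O(n\log^2 n)$ samples. Under a further local regularity condition, the averaged weights are asymptotically normal.

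## 1. Introduction

Principal Component Analysis (PCA) and Minor Component Analysis (MCA) seek the directions in which data vary most and least. The former is basic in compression and feature extraction, the latter in total least squares fitting and frequency estimation.

Let $x$ be a centered $n$-dimensional input vector, $n\ge2$. Its covariance matrix $C$ has eigenvalues $\lambda(1)\ge\dots\ge\lambda(n)$ and orthonormal eigenvectors $c(1),\dots,c(n)$. A network of $m\le n$ neurons is to learn the first or the last $m$ eigenvectors, seeing each sample once and storing only its $n\times m$ weight matrix.

For linear Hebbian learning with exact orthonormalization, this problem is well understood. Oja and Karhunen [13] proved convergence. Optimal or nearly optimal global rates were obtained by Allen-Zhu and Li [2], Huang, Niles-Weed and Ward [7], and Liang [10], and recently by Xu and Li [21] and by Pham, Rinaldo and Sarkar [16]. These rates assume bounded or sub-Gaussian inputs and a random start. Reference 16 also treats elliptical data without moments, by feeding spatial signs to the linear rule.

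Wang and Karhunen [20] proposed the bigradient algorithm, which handles PCA and MCA in one formula. It replaces orthonormalization by a second gradient term, and gains robustness from a nonlinear learning function. Their main result, Theorem 2 of Ref. 20, deals with the averaged differential equation in the linear case. They left the discrete algorithm and the nonlinear case open. After a shift and a rescaling, the Euler scheme for their equation is the method of Gao, Li and Lu [5], who proved convergence from almost every start in a bounded region. That result is deterministic and linear.

Less is known for nonlinear rules. Oja and Wang [14] and Hyvärinen and Oja [8] studied the stability of one-unit rules. Ben Arous, Gheissari and Jagannath [3] obtained sample complexities for one randomly initialized unit whose criterion depends on a single projection. For several units and smooth criteria, stochastic landing methods [1] avoid orthonormalization and are shown to approach stationarity.

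In this paper, we extend the theorem of Wang and Karhunen to the nonlinear stochastic algorithm with any number of neurons. Under the three conditions of Sec. 2.3, we prove convergence from every nearly orthonormal start, with a finite-sample rate for tuned gains. We know of no earlier global theorem of this kind for a nonlinear multi-unit rule. Under additional local regularity we also find the asymptotic covariance of the averaged weights. For some heavy-tailed inputs it is smaller than that of either standard or spatial-sign PCA.

Several ideas in the proof are borrowed. Induction over the neurons is used in Refs. 5 and 20. Escape from saddle points by noise was established by Pemantle [15]; see Ge et al. [6] for time bounds and Li et al. [9] for linear PCA. The two-phase gain sequence follows Refs. 2 and 7, and the averaging argument is that of Polyak and Juditsky [17]. The new difficulty is that each neuron sees its own weight-dependent effective covariance, so the iteration is not a product of independent random matrices. We control single rows of the weight matrix instead, and use a logarithmic potential that needs only two moments of the Hebbian term.

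Section 2 describes the algorithm and the assumptions, and Sec. 3 states the theorems. Examples are worked out in Sec. 4, and conclusions follow in Sec. 5. The proofs are in Appendix A.

## 2. The Hierarchic Bigradient Algorithm

### 2.1. *The learning rule*

Let $x_0,x_1,\dots$ be independent copies of $x$, and let $g$ be an odd measurable function, applied to vectors elementwise. The algorithm, Eq. (21) of Ref. 20, is
$$W_{k+1}=W_k+\alpha_kH_k+\gamma W_k\,\mathrm{upper}[I-W_k^TW_k],\qquad H_k=s\,x_k\,g(x_k^TW_k).\tag{1}$$
The operator upper replaces the entries below the diagonal by zeros. The sign is $s=1$ for PCA and $s=-1$ for MCA. The gains $\alpha_k>0$ are deterministic, and $\gamma\in(0,1)$ is constant, as in the experiments of Ref. 20.

Matrix norms are Frobenius norms unless marked otherwise. Put
$$r=\tfrac18\min\{\gamma,\,2-2\gamma\}\le\tfrac1{12}.$$
We call $W_0$ *nearly orthonormal* if $\|W_0^TW_0-I\|\le r$. This does not restrict its position relative to the eigenvectors.

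The last term of Eq. (1) is cubic, so one very large sample can destabilize the iteration. We therefore also consider the *guarded algorithm*, which omits the term $\alpha_kH_k$ whenever $\alpha_k\|H_k\|>r^2$.

### 2.2. *The averaged equation*

Let $e_j=c(j)$ for PCA and $e_j=c(n-j+1)$ for MCA. For $g(t)=t$, the averaged equation is
$$dZ/dt=sCZ+\beta Z\,\mathrm{upper}[I-Z^TZ],$$
where $\beta$ stands for $\gamma/\alpha_k$. Theorem 2 of Ref. 20 asserts that column $j$ tends to $\pm e_j$. Its hypotheses are that $\beta\to\infty$, that the wanted eigenvalues are positive and simple, and that each initial column is not orthogonal to its target.

The last hypothesis is not sufficient. Every solution has the form $Z(t)=e^{stC}Z(0)R(t)$ with $R(t)$ upper triangular. Hence a leading minor of $Z$, in the basis $(e_l)$, stays zero if it is initially zero. For the orthonormal columns $(1,1,1)^T/\sqrt3$ and $(1,1,-2)^T/\sqrt6$ the hypothesis holds, but the leading $2\times2$ minor vanishes. The limit therefore cannot be $[\pm e_1,\pm e_2]$. Liu and Liu [11] describe such rank obstructions for Oja's flow. Under the conditions below, the sampling noise removes them.

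### 2.3. *Conditions on the data and the nonlinearity*

Write $h(w)=s\,x\,g(w^Tx)$ for the Hebbian term of one neuron. We assume that there are an orthonormal basis $e_1,\dots,e_n$ and positive constants $\theta,B,\nu$ and $\sigma\ge\theta$ such that the following hold whenever $1/2\le\|w\|^2\le2$.

**(A1) Ordering.** $E\{h(w)\}=D(w)w$, where $D(w)=\sum_l d_l(w)e_le_l^T$. The measurable functions $d_l$ satisfy $|d_l(w)|\le B$, and $d_j(w)-d_l(w)\ge\theta$ for $j\le m$ and $l>j$.

**(A2) Finite variance.** $mE\{\|h(w)\|^2\}\le\sigma^2$, and $E\{(a^Th(w))^2\}\le B^2$ for every unit vector $a$.

**(A3) Excitation.** $E\{|e_j^Th(w)|\}\ge\nu$ for $j\le m$.

For the linear rule, $D(w)=sC$ and (A1) is the usual eigenvalue gap condition. In general, neither $g$ nor $D$ need be continuous. Condition (A2) concerns the Hebbian term, so the input itself may have infinite variance. In Examples 1–3 of Sec. 4, the basis is the eigenbasis of the covariance or scatter matrix, ordered as in Sec. 2.2.

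We write $W_*=[e_1,\dots,e_m]$. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

## 3. Convergence Analysis

### 3.1. *Asymptotic solutions*

The first result is the counterpart of Theorem 2 of Ref. 20 for the actual algorithm.

**Theorem 1**

*Assume (A1)–(A3). Let $W_0$ be any nearly orthonormal matrix, and let $\alpha_k=a(k+1)^{-\rho}$ with $a>0$ and $1/2<\rho<1$. With probability one, the guarded algorithm skips only finitely many updates, and $W_k\Sigma\to W_*$ for a random sign matrix $\Sigma$. The probability that any update is skipped is at most $r^{-4}\sigma^2\sum_k\alpha_k^2$.*

By the last statement, the unmodified algorithm converges with probability arbitrarily close to one when $a$ is small.

### 3.2. *Speed of convergence*

For a failure probability $\delta\in(0,1)$, define
$$M=\max\{2,\ m,\ B/\theta,\ \theta/\nu,\ 1/\delta\},\qquad S=\sigma^2/\theta^2.$$

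**Theorem 2**

*There are constants $c$ and $K$, depending only on $\gamma$, with the following property. Assume (A1)–(A3), and let $W_0$ be any nearly orthonormal matrix. Put*
$$\alpha=\frac1{\theta M^{2c}S\log(2S)},\qquad T=\big\lceil M^{3c}S\log^2(2S)\big\rceil .$$
*Run the unmodified algorithm (1) with $\alpha_k=\alpha$ for $k\le T$ and $\alpha_k=\min\{\alpha,\,2/(\theta(k-T))\}$ for $k>T$. Then there are an event $\mathcal A$ of probability at least $1-\delta$ and a random sign matrix $\Sigma$ such that $W_k\Sigma\to W_*$ on $\mathcal A$, and*
$$E\big\{\|W_k\Sigma-W_*\|^2\,1_{\mathcal A}\big\}\le\frac{K\sigma^2}{\theta^2k}\qquad\text{for all }k\ge2T.\tag{2}$$

The dimension does not appear explicitly, and the initial phase is nearly linear in $S$. The bound (2) contains neither a logarithm nor the parameter $M$. Unlike those of Theorem 1, these gains require bounds on the constants in (A1)–(A3).

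### 3.3. *Accuracy of the averaged weights*

**Theorem 3**

*In the setting of Theorem 1, assume also that for each $j\le m$, as $w\to e_j$,*
$$\|D(w)-D(e_j)\|=O(\|w-e_j\|),\qquad E\{\|h(w)-h(e_j)\|^2\}\to0.$$
*Let $\bar W_k=k^{-1}\sum_{i<k}W_i\Sigma$. Then $\sqrt k(\bar W_k-W_*)$ converges in distribution to a centered Gaussian matrix. Its covariance is that of the random $n\times m$ matrix $Y$ whose entries in the basis $(e_l)$ are*
$$Y_{lj}=\frac{e_l^Th(e_j)}{d_j(e_j)-d_l(e_j)}\quad(l>j),\qquad Y_{jj}=0,\qquad Y_{jl}=-Y_{lj}\quad(j<l\le m).$$

## 4. Examples

In this section, $C$ is positive definite and $\lambda_j$ is its eigenvalue belonging to $e_j$. Let $\Delta$ be the smallest distance from a wanted eigenvalue to any other eigenvalue. We assume $\Delta>0$.

**Example 1**

For $g(t)=t$, condition (A1) holds with $\theta=\Delta$. Finite fourth moments give (A2) and the extra conditions of Theorem 3. If $x$ has a density, (A3) follows by continuity and compactness. Thus all three theorems apply to the linear rule for every such distribution.

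**Example 2**

Let $x=C^{1/2}u$, where $u$ is spherically symmetric. Given the projection of $u$ on $C^{1/2}w$, its orthogonal component is symmetrically distributed. This gives the standard identity
$$E\{h(w)\}=s\,\kappa(w^TCw)\,Cw,\qquad \kappa(t)=t^{-1/2}E\{u_1g(\sqrt t\,u_1)\}.\tag{3}$$

Suppose that $E\{u_1^2\}=1$, and put $\mu=E\{|u_1|\}$. For $g(t)=\operatorname{sign}(t)$ we have $\kappa(t)=\mu/\sqrt t$, and (A1)–(A3) hold with
$$\theta=\frac{\mu\Delta}{\sqrt{2\lambda(1)}},\qquad B=\frac{\sqrt2\,\lambda(1)}{\sqrt{\lambda(n)}},\qquad\sigma^2=m\operatorname{tr}C,\qquad\nu=\mu\sqrt{\lambda(n)}.$$
The conditions of Theorem 3 follow from Eq. (3) and dominated convergence. The right side of Eq. (2) becomes
$$\frac{2K\,m\,\lambda(1)\operatorname{tr}C}{\mu^2\Delta^2\,k}.$$

If $m$, $1/\delta$, $1/\mu$, $\lambda(1)/\Delta$ and $\lambda(1)/\lambda(n)$ are bounded, the error is $O(n/k)$ after $O(n\log^2n)$ samples. The order $n/k$ is the minimax order for a principal eigenvector even with sub-Gaussian data [19]. Here no moment beyond the second is used.

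By compactness, (A1)–(A3) also hold for every bounded continuous odd $g$ with $g(t)>0$ for $t>0$, such as $\tanh$. They persist if each sample is replaced, with any fixed probability less than one, by a spherical outlier of finite variance. Indeed, this only rescales $D(w)$ and adds a multiple of $I$. The mixture need not be elliptical.

**Example 3**

Let $x=C^{1/2}u$, where $u$ has the multivariate Student distribution with $p>1$ degrees of freedom. Now $C$ is a scatter matrix, and the variance is infinite for $p\le2$. Take $g(t)=t/(b+t^2)$ with $b>0$.

The function $\kappa(t)=E\{u_1^2/(b+tu_1^2)\}$ is smooth and positive. Both $g(t)$ and $tg(t)$ are bounded, and
$$E\{u_2^2\mid u_1\}=(p+u_1^2)/(p-1).$$
Hence $E\{\|h(w)\|^2\}$ is finite and continuous in $w$. Together with pointwise continuity, this gives mean-square continuity of $h$. Condition (A3) follows by compactness, so all three theorems apply.

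For elliptical data, Theorem 3 and Eq. (3) give the asymptotic variance of entry $(l,j)$, $l>j$, as
$$\phi_j\,\frac{\lambda_j\lambda_l}{(\lambda_j-\lambda_l)^2},\qquad\phi_j=\frac{E\{u_2^2\,g(\sqrt{\lambda_j}\,u_1)^2\}}{(E\{u_1\,g(\sqrt{\lambda_j}\,u_1)\})^2}.$$
Variances of this form are known for batch projection pursuit estimators [4]. For Student data, the factors compare as follows.

1. The linear rule has $\phi_j=(p-2)/(p-4)$ for $p>4$. This is also the classical factor for the eigenvectors of the sample covariance matrix.
2. For $m=1$, the tuned choice $b=p\lambda_1$ gives $\phi_1=(p+1)/(p-1)$, because $E\{u_1^2/(p+u_1^2)\}=1/(p+1)$. This is smaller than the linear factor for every $p>4$, and it is finite for every $p>1$.
3. The hard-limiting rule needs no tuning. At $p=5$ it has $\phi_j=3\pi^2/16<1.86$, against $3$ for the linear rule.
4. For $n=2$, spatial-sign PCA has the factor $(\sqrt{\lambda_1}+\sqrt{\lambda_2})^2/(2\sqrt{\lambda_1\lambda_2})$; see Ref. 12. This is at least $2$ and grows without bound with the eigenvalue ratio.

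**Example 4**

For nonlinear rules, eigenvalue gaps alone do not exclude false optima. The first simulation of Ref. 20 uses independent uniform components with $\lambda(1)=84.08$ and $\lambda(2)=64.32$. Put $a=\sqrt{3\lambda(2)}$. For unit vectors $w$ near $c(2)$, integration over the second component gives
$$E\{|w^Tx|\}=\frac{aw_2}2+\frac1{2aw_2}\sum_{l\ne2}\lambda(l)w_l^2=\frac a2+\frac1{2a}\sum_{l\neq2}\Big(\lambda(l)-\frac32\lambda(2)\Big)w_l^2+O(\|w-c(2)\|^4).$$
Since $84.08<96.48$, the second eigenvector is a strict local maximum of the criterion behind the hard-limiting rule. Condition (A1) excludes this situation.

## 5. Conclusions

Under (A1)–(A3), the guarded bigradient algorithm with the gains of Theorem 1 finds the individual target vectors, in the right order, from every nearly orthonormal start. With tuned gains, the unmodified algorithm does so with prescribed probability and mean-square error $O(1/k)$. One proof covers PCA and MCA, and linear, hard-limiting and redescending learning functions.

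The exponent $c$ has not been optimized. For the linear rule with light-tailed data and a random start, Refs. 2, 7, 10, 16 and 21 give explicit and finer dependence on the spectrum, which we do not claim to improve. The symmetric algorithm, a vanishing $\gamma$, and source separation from whitened data are not covered.

## Appendix A

Replacing $g$ by $g/\theta$ and $\alpha_k$ by $\theta\alpha_k$ leaves the algorithm unchanged, so we take $\theta=1$. Then $m,B,1/\nu,1/\delta\le M$ and $\sigma\ge1$. Vectors are written in the basis $(e_l)$.

The letter $K$ denotes constants depending only on $\gamma$, and $P$ denotes positive deterministic quantities bounded by $M^K$. Both may change from line to line. Let $\mathcal F_k$ be generated by $x_0,\dots,x_{k-1}$, let $E_k$ be the corresponding conditional expectation, and write $E\{X;\mathcal A\}=E\{X1_{\mathcal A}\}$. Within a single step we drop the index $k$ from the state, and a prime marks time $k+1$.

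All lemmas concern the guarded algorithm with a nearly orthonormal start, under (A1)–(A3). Its Hebbian term is $\alpha_k\hat H$, where $\hat H=H1\{\alpha_k\|H\|\le r^2\}$. Put $\chi_k=\|W_k^TW_k-I\|$.

**Lemma 1**

*For all $k$, $\chi_k\le r$. If $\alpha_k\le(1+r)\alpha_{k+1}$ for all $k\ge k'$, then*
$$E\{\chi_k^2\}\le4\sigma^2\alpha_k^2/r^2\tag{4}$$
*whenever $k\ge k'$ and $(1-3r)^{k-k'}\le\alpha_{k'}$.*

*Proof.* Suppose $\chi\le r$. Let $V=W^TW-I$, $\hat V=\mathrm{upper}[V]$ and $W^\circ=W(I-\gamma\hat V)$. Then
$$W^{\circ T}W^\circ-I=[V-\gamma(\hat V+\hat V^T)]-\gamma(\hat V^TV+V\hat V)+\gamma^2\hat V^T(I+V)\hat V.$$
The bracket is $V$ with its diagonal multiplied by $1-2\gamma$ and its other entries by $1-\gamma$. Its norm is at most $(1-8r)\chi$. The remaining terms have total norm at most $4\chi^2\le4r\chi$. Since $\|W^\circ\|_{op}\le1.05$, adding $\alpha_k\hat H$ gives
$$\chi'\le(1-4r)\chi+3\alpha_k\|\hat H\|\le r.$$
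This proves the first claim by induction. In particular, (A1)–(A3) apply to all columns at all times, and $E_k\|H\|^2\le\sigma^2$.

By Minkowski's inequality, $z_k=(E\chi_k^2)^{1/2}/\alpha_k$ satisfies $z_{k+1}\le(1-3r)z_k+4\sigma$ for $k\ge k'$. Since $z_{k'}\le1/\alpha_{k'}$, we get $z_k\le1+4\sigma/(3r)\le2\sigma/r$ in the stated range. ∎

Write $W=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. For symmetric $X$, let $\mathrm{tri}[X]$ be $\mathrm{upper}[X]$ with its diagonal halved. If $\|X\|<1/4$, the upper triangular Cholesky factor $I+U$ of $I+X$ satisfies
$$\|U\|\le2\|X\|,\qquad\|U-\mathrm{tri}[X]\|\le4\|X\|^2.\tag{5}$$
Indeed, $U$ is the fixed point of $U\mapsto\mathrm{tri}[X-U^TU]$, which is a contraction of the ball $\|U\|\le2\|X\|$. In particular, $\|W-Q\|=\|R-I\|\le2\chi$.

Define
$$\mathcal T(H)=H-Q\,\mathrm{tri}[Q^TH+H^TQ],\qquad b_l=\|e_l^TH\|+\|Q^TH\|,\qquad\zeta=\min\{1,\chi+\alpha_k\|H\|\}.$$
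By (A2), $E_kb_l^2\le4M^4$. The rows of $Q$ have norm at most one. Hence, for any $m\times m$ matrix $X$,
$$\|\mathcal T(HX)\|\le3\|H\|\,\|X\|_{op},\qquad\|e_l^T\mathcal T(HX)\|\le2b_l\|X\|_{op}.\tag{6}$$

The next lemma shows that the error of size $\alpha_k^2\|H\|^2$ acts multiplicatively on each row. This is what keeps $T$ nearly linear in $S$.

**Lemma 2**

*We have $\|Q'-Q\|\le\min\{12\alpha_k\|H\|,1/12\}$ and*
$$Q'=Q+\alpha_k\mathcal T(H)+QA+\Xi,$$
*where $A$ is upper triangular and*
$$\|A\|\le\min\{200\alpha_k^2\|H\|^2,\tfrac1{100}\},\qquad\|\Xi\|\le K\alpha_k\zeta\|H\|,\qquad\|e_l^T\Xi\|\le K\alpha_k\zeta b_l.$$

*Proof.* The matrix $\tilde R=R(I-\gamma\hat V)$ is upper triangular, and $\|\tilde R-I\|\le4\chi\le1/3$. Thus $\|\tilde R^{-1}\|_{op}\le3/2$ and $\|\tilde R^{-1}-I\|\le6\chi$. With $G=\hat H\tilde R^{-1}$, we have $W'=(Q+\alpha_kG)\tilde R$.

The Gram matrix of $Q+\alpha_kG$ is $I+X$, where
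$$X=\alpha_k(Q^TG+G^TQ)+\alpha_k^2G^TG,\qquad\|X\|\le4.5\,\alpha_k\|\hat H\|\le1/32.$$
Let $I+A_1$ be the inverse of its Cholesky factor. Then $Q'=(Q+\alpha_kG)(I+A_1)$. By Eq. (5), $\|A_1\|\le10\alpha_k\|\hat H\|$, and
$$A=A_1+\alpha_k\,\mathrm{tri}[Q^TG+G^TQ]\quad\text{satisfies}\quad\|A\|\le200\alpha_k^2\|\hat H\|^2.$$
Since $\alpha_k\|\hat H\|\le1/144$, the bounds on $A$ and $Q'-Q$ follow.

The expansion holds with $\Xi=\alpha_k\mathcal T(G-H)+\alpha_kGA_1$. Both $G-H$ and $GA_1$ equal $H$ times a matrix of operator norm at most $K\zeta$; at a skipped step this is so because $\zeta\ge r^2$. Now apply Eq. (6). ∎

We next compute the mean step. Let $w_i$ and $q_i$ be the columns of $W$ and $Q$, and let $q_{li}$ be the entries of $Q$. Let $F$ be the image under $\mathcal T$ of the matrix with columns $D(w_i)q_i$. By (A1),
$$\|E_k\mathcal T(H)-F\|\le6B\chi,\tag{7}$$
$$F_{li}=\big(d_l(w_i)-q_i^TD(w_i)q_i\big)q_{li}-\sum_{t<i}a_{ti}q_{lt},\qquad a_{ti}=q_t^T\big(D(w_i)+D(w_t)\big)q_i.\tag{8}$$

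Progress is measured by
$$\Phi_j=\sum_{i\le j}\sum_{l>i}q_{li}^2,\qquad\Psi_j=\sum_{i<j}q_{ji}^2,$$
with $\Phi_0=\Psi_1=0$. The first $j-1$ rows of $Q$ have total squared norm at most $j-1$. The first $j-1$ columns contribute at least $j-1-\Phi_{j-1}$ to this total. Hence
$$\sum_{l<j}q_{lj}^2\le\Phi_{j-1},\qquad1-q_{jj}^2\le\Phi_j.\tag{9}$$

For $t<i$ and $D=D(w)$, orthogonality gives $q_t^TDq_i=q_t^T(D-d_tI)q_i$. Thus Eq. (9) yields
$$|a_{ti}|\le4B\sqrt{\Phi_t}.\tag{10}$$
Also $|q_i^TDq_i-d_i|\le2B\Phi_i$. Therefore, for $l>i$ and $\Phi_i\le1$,
$$\big|F_{li}+(d_i(w_i)-d_l(w_i))q_{li}\big|\le4B\sqrt{\Phi_i}\sum_{t\le i}|q_{lt}|.\tag{11}$$

Fix the numbers
$$\eta_0=\frac1{256M^4},\quad\eta=\frac{\eta_0}{8M^2},\quad L=4M^2,\quad\Lambda=\frac{720M^2L^4}\eta,\quad\omega=\frac1{10M^2\Lambda}.$$
They and their reciprocals are bounded by $P$. In Lemmas 3 and 4, $\alpha$ is an upper bound for the current gain $\alpha_k$, and $\alpha M^2\sigma^2$ is assumed to be below a sufficiently small constant depending only on $\gamma$.

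**Lemma 3**

*On the event $\Phi_j\le\eta_0$,*
$$E_k\Phi_j'\le(1-\alpha_k)\Phi_j+K(\alpha_k^2\sigma^2+\chi^2),\tag{12}$$
*and, if $j<m$,*
$$E_k\Psi_{j+1}'\le(1-\alpha_k)\Psi_{j+1}+P\alpha_k(\alpha_k+\chi^2).\tag{13}$$

*Proof.* Let $y_l$ consist of the entries $q_{li}$ with $i\le\min\{j,l-1\}$, and let $F_l$ consist of the corresponding entries of $F$. Then $\Phi_j=\sum_l\|y_l\|^2$. By (A1) and Eq. (11),
$$\langle y_l,F_l\rangle\le-(1-4mB\sqrt{\eta_0})\|y_l\|^2\le-\tfrac34\|y_l\|^2.\tag{14}$$

Lemma 2 and Eq. (7) give
$$\|E_k(Q'-Q)-\alpha_kF\|\le K\alpha_k\big((B+\sigma)\chi+\alpha_k\sigma^2\big),\qquad E_k\|Q'-Q\|^2\le K\alpha_k^2\sigma^2.$$
Expanding the squares, we obtain
$$E_k\Phi_j'\le(1-\tfrac32\alpha_k)\Phi_j+K\alpha_k(B+\sigma)\chi\sqrt{\Phi_j}+K\alpha_k^2\sigma^2.$$
The middle term is at most $\alpha_k\Phi_j/2+K\chi^2$, since $\alpha(B^2+\sigma^2)\le1$. This proves Eq. (12).

Now let $y=y_{j+1}$, so that $\|y\|^2=\Psi_{j+1}$. Because $A$ is upper triangular, the contribution of $QA$ to $y'$ has norm at most $\|y\|\|A\|$. The row bounds in Lemma 2 and Eq. (6) therefore give
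$$\|E_k(y'-y)-\alpha_kF_{j+1}\|\le P\alpha_k(\chi+\alpha_k\sigma)+K\alpha_k^2\sigma^2\|y\|,$$
$$E_k\|y'-y\|^2\le P\alpha_k^2+K\alpha_k^2\sigma^2\|y\|^2.$$
Using Eq. (14) and $K\alpha\sigma^2\le1/4$, we get
$$E_k\|y'\|^2\le(1-\tfrac54\alpha_k)\|y\|^2+P\alpha_k(\chi+\alpha_k\sigma)\|y\|+P\alpha_k^2.$$
The middle term is at most $\alpha_k\|y\|^2/4+P\alpha_k(\chi^2+\alpha_k)$. This proves Eq. (13). ∎

The next lemma moves neuron $j$ away from all wrong directions. Put
$$\varepsilon=\Lambda\alpha,\qquad\psi(q)=\log(1+q^2/\varepsilon),$$
$$J_j=\Phi_{j-1}+\sqrt{\Psi_j}+\sigma\sqrt\alpha+\frac{\chi+\sqrt{\Phi_{j-1}\Psi_j}}{\sqrt\alpha}+\sigma^2\sqrt{\alpha\Psi_j}.$$

**Lemma 4**

*If $\alpha/2\le\alpha_k\le\alpha$, then on the event $\Phi_j>\eta$,*
$$E_k\psi(q_{jj}')-\psi(q_{jj})\ge\alpha_k(\omega-PJ_j).$$

*Proof.* Write $q=q_{jj}$, $J=J_j$ and $\xi=\mathcal T(H)_{jj}$. By Eq. (6), $E_k\xi^2\le L^2$. Lemma 2 gives
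$$q'=(1+A_{jj})(q+\alpha_k\xi)+\varrho,\qquad\varrho=\Xi_{jj}+\sum_{t<j}q_{jt}A_{tj}-\alpha_kA_{jj}\xi.$$
The two bounds on $\|A\|$ imply $|A_{jj}|\le2\alpha_k\|H\|$. Hence
$$E_k|\varrho|\le P\alpha_k\big(\chi+\alpha\sigma+\alpha\sigma^2\sqrt{\Psi_j}\big).$$
The function $\psi$ has Lipschitz constant $\varepsilon^{-1/2}\le\alpha^{-1/2}$. It also satisfies $\psi((1+a)t)\ge\psi(t)-4|a|$ for $|a|\le1/2$. Thus
$$E_k\psi(q')\ge E_k\psi(q+\alpha_k\xi)-P\alpha_kJ.\tag{15}$$

For real $v,z$ and $\bar v=\min\{|v|,1\}$, we claim that
$$\log\frac{1+(v+z)^2}{1+v^2}\ge\frac{2vz}{1+v^2}+\frac25z^2\,1\{|v|\le\tfrac14,\ |z|\le\tfrac14\}-12\bar vz^2.\tag{16}$$
The second derivative of $\log(1+t^2)$ is at least $-1/4$ everywhere, which settles the case $|v|>1/4$. It is at least $4/5$ on $[-1/2,1/2]$, which settles the case $|v|,|z|\le1/4$. If $|v|\le1/4<|z|$, the left side minus the linear term is at least $-v^2-2|vz|\ge-3|vz|\ge-12|v|z^2$. This proves the claim.

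We apply Eq. (16) with $v=q/\sqrt\varepsilon$ and $z=\alpha_k\xi/\sqrt\varepsilon$, and bound the conditional means of its three terms.

*First term.* By Eqs. (7), (8) and (10),
$$|E_k\xi-\mu_jq|\le P\big(\chi+\sqrt{\Phi_{j-1}\Psi_j}\big),\qquad \mu_j=\sum_l\big(d_j(w_j)-d_l(w_j)\big)q_{lj}^2.$$
By (A1) and Eq. (9), $\mu_j\ge(\Phi_j-\Phi_{j-1})-2B\Phi_{j-1}\ge\eta-P\Phi_{j-1}$. Since $\bar v^2\le2v^2/(1+v^2)\le2$, the first term has mean at least $\alpha_k(\eta\bar v^2-PJ)$.

*Second term.* Suppose $|v|\le1/4$. Then $|\xi-H_{jj}|\le2(\sqrt\varepsilon+\sqrt{\Psi_j})\,b_j$, so (A3) gives $E_k|\xi|\ge1/M-PJ$. Consequently,
$$E_k\{|z|;|z|\le\tfrac14\}\ge E_k|z|-4E_kz^2\ge\frac{\alpha_k}{\sqrt\varepsilon}\Big(\frac1M-PJ\Big).$$
Apply the Cauchy–Schwarz inequality, the bound $(a-t)_+^2\ge a^2-2at$ for $a,t\ge0$, and $\alpha_k/(2\Lambda)\le\alpha_k^2/\varepsilon\le\alpha_k/\Lambda$. They show that the second term has mean at least $\alpha_k(2\omega-PJ)$.

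*Third term.* Since $E_kz^2\le\alpha_kL^2/\Lambda$,
$$12\bar vE_kz^2\le\alpha_k\Big(\frac{\eta\bar v^2}2+\frac{72L^4}{\eta\Lambda^2}\Big)=\alpha_k\Big(\frac{\eta\bar v^2}2+\omega\Big).$$

For $|v|\le1/4$, the three estimates sum to at least $\alpha_k(\omega-PJ)$. For $|v|>1/4$ the same bound holds, because $\eta\bar v^2/2\ge\eta/32\ge2\omega$. Equation (15) completes the proof. ∎

We now combine these estimates over all the neurons.

**Lemma 5**

*Let $c_1$ exceed a sufficiently large constant depending only on $\gamma$. Let $0<\alpha\le1/3$, $N=\lceil M^{c_1}\alpha^{-1}\log(1/\alpha)\rceil$ and $k_*=k_0+(2m+1)N$. Assume that:*

1. *for $k\ge k_0$, Eq. (4) holds, $\alpha_k\le\alpha$, and $1/\alpha_{k+1}-1/\alpha_k\le1/2$;*
2. *$\alpha_k\ge\alpha/2$ for $k_0\le k\le k_*$;*
3. *$\sigma^2\sum_{k\ge k_0}\alpha_k^2\le M^{-c_1}$.*

*Then there are decreasing events $\mathcal G(k)\in\mathcal F_k$, $k\ge k_*$, and an $\mathcal F_{k_*}$-measurable sign matrix $\Sigma$ such that $\Phi_m(k)\le\eta_0$ on $\mathcal G(k)$ and*
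$$E\{\Phi_m(k)+\|W_k\Sigma-W_*\|^2;\mathcal G(k)\}\le K\sigma^2\alpha_k.\tag{17}$$
*Their intersection $\mathcal G$ has probability at least $1-\delta/2$, and $W_k\Sigma\to W_*$ almost surely on $\mathcal G$.*

*Proof.* Assumptions 2 and 3 imply $\sigma\sqrt\alpha\le2M^{-c_1}$, so Lemmas 3 and 4 apply. Below, $K$ and $P$ do not depend on $c_1$.

Let $\tau_j$ be the first time $k\ge k_0$ with $\Phi_j(k)\le\eta$, and let $\bar\tau_j$ be the first later time with $\Phi_j(k)>\eta_0$. Put $k_j=k_0+2jN$ and
$$\mathcal G_j(k)=\{\tau_j\le k_j,\ \bar\tau_j>k\}\quad(k\ge k_j),\qquad\mathcal G_j=\bigcap_{k\ge k_j}\mathcal G_j(k).$$
For $j=0$, these events are the whole space.

*Step 1: exit is unlikely.* Sum Eq. (12) over the times $\tau_j\le k<\min\{\bar\tau_j,t\}$, take expectations, and use Eq. (4). This gives
$$\eta_0\Pr\{\bar\tau_j\le t\}\le\eta+KM^{-c_1}\le2\eta.$$
Letting $t\to\infty$, we obtain
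$$\Pr\{\bar\tau_j<\infty\}\le\frac1{4M^2}\le\frac\delta{4m}.\tag{18}$$

*Step 2: the errors settle.* The events $\mathcal G_j(k)$ belong to $\mathcal F_k$ and decrease in $k$. Thus Eqs. (4) and (12) give
$$E\{\Phi_j(k+1);\mathcal G_j(k+1)\}\le(1-\alpha_k)E\{\Phi_j(k);\mathcal G_j(k)\}+K\sigma^2\alpha_k^2.\tag{19}$$
For $j<m$, Eq. (13) gives the same recursion for $\Psi_{j+1}$, with last term $P\alpha_k^2$. Both sequences start at or below one, and $e^{-N\alpha/2}\le\alpha$. Hence, for $k_j+N\le k\le k_*$,
$$E\{\Phi_j(k);\mathcal G_j(k)\}\le K\sigma^2\alpha,\qquad E\{\Psi_{j+1}(k);\mathcal G_j(k)\}\le P\alpha\quad(\text{the latter for }j<m).\tag{20}$$
These bounds are trivial for $j=0$.

*Step 3: the next neuron arrives.* For $k_{j-1}+N\le k\le k_j$, let $\mathcal B_k=\mathcal G_{j-1}(k)\cap\{\tau_j>k\}$. Equations (4) and (20) and the Cauchy–Schwarz inequality give $E\{J_j;\mathcal B_k\}\le P\sigma\sqrt\alpha$. By Lemma 4,
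$$E\{\psi(q_{jj}(k+1))-\psi(q_{jj}(k));\mathcal B_k\}\ge\alpha_k\big(\omega\Pr(\mathcal B_{k_j})-P\sigma\sqrt\alpha\big).$$
Sum this over the $N$ values $k_{j-1}+N\le k<k_j$. The events $\mathcal B_k$ decrease, so the left side telescopes along each path. Its sum is at most $\log(1+1/\varepsilon)\le2\log(1/\alpha)$. The gains sum to at least $N\alpha/2$. Therefore
$$\Pr(\mathcal B_{k_j})\le\omega^{-1}\big(4M^{-c_1}+P\sigma\sqrt\alpha\big)\le PM^{-c_1}\le\frac\delta{4m}.$$
Together with Eq. (18), this gives $\Pr(\mathcal G_j^c)\le\Pr(\mathcal G_{j-1}^c)+\delta/(2m)$. Taking $\mathcal G(k)=\mathcal G_m(k)$, we obtain $\Pr(\mathcal G)\ge1-\delta/2$.

*Step 4: the rate.* Let $z_k=E\{\Phi_m(k);\mathcal G(k)\}/\alpha_k$. Equation (20) gives $z_{k_*}\le K\sigma^2$. Since $\alpha_k/\alpha_{k+1}\le1+\alpha_k/2$, Eq. (19) gives
$$z_{k+1}\le(1-\alpha_k/2)z_k+K\sigma^2\alpha_k.$$
Thus $z_k\le K\sigma^2$ for all $k\ge k_*$.

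Let $\Sigma$ consist of the signs of the $q_{jj}(k_*)$, with $+1$ for a zero entry. On $\mathcal G(k)$ these signs do not change between times $k_*$ and $k$, because $q_{jj}^2\ge1-\eta_0$ and $\|Q'-Q\|\le1/12$.

On this event put $X=Q_k\Sigma-W_*$. By Eq. (9), $\|X\|^2\le2m\Phi_m\le1/4$. Orthonormality shows that the top $m\times m$ block $X_0$ satisfies
$$X_0+X_0^T=-X^TX.\tag{21}$$
The part of $X$ below the diagonal has norm $\sqrt{\Phi_m}$. Hence $\|X\|\le2\sqrt{\Phi_m}+\|X\|^2$, and so $\|X\|\le4\sqrt{\Phi_m}$. It follows that
$$\|W_k\Sigma-W_*\|\le4\sqrt{\Phi_m(k)}+2\chi_k,\tag{22}$$
which proves Eq. (17).

*Step 5: convergence.* We use the theorem of Robbins and Siegmund [18]: if nonnegative adapted sequences satisfy $E_kX_{k+1}\le X_k-Y_k+Z_k$ and $\sum Z_k<\infty$ almost surely, then almost surely $X_k$ converges and $\sum Y_k<\infty$.

By Eq. (4), $\sum\chi_k^2<\infty$ almost surely. By Eq. (12), the theorem applies to $X_k=\Phi_m(k)1_{\mathcal G(k)}$ and $Y_k=\alpha_kX_k$. Assumption 1 implies $\sum\alpha_k=\infty$, so $X_k\to0$. Equation (22) finishes the proof. ∎

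**Proof of Theorem 1**

By Chebyshev's inequality, step $k$ is skipped with probability at most $r^{-4}\sigma^2\alpha_k^2$. The union bound and the Borel–Cantelli lemma give both statements about skipping.

Fix $\delta$ and $c_1$, and apply Lemma 5 with $\alpha=\alpha_{k_0}$. As $k_0\to\infty$, we have $N=O(k_0^\rho\log k_0)=o(k_0)$. The increments of $1/\alpha_k$ and the tail sums of $\alpha_k^2$ tend to zero, and Eq. (4) holds eventually by Lemma 1. All assumptions of Lemma 5 therefore hold for large $k_0$. Convergence has probability at least $1-\delta/2$, and $\delta$ is arbitrary. ∎

**Proof of Theorem 2**

Take $c$ large, $c_1=c/2$ and $k_0=N$. Since $\log(1/\alpha)\le KcM\log(2S)$ and $M\ge2$,
$$k_*=(2m+2)N\le KcM^{5c/2+2}S\log^2(2S)\le T.$$
Thus assumption 2 of Lemma 5 holds. The increments of $1/\alpha_k$ are at most $1/2$, and Lemma 1 with $k'=0$ gives Eq. (4) for $k\ge N$. This verifies assumption 1. Finally,
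$$\sigma^2\sum_{k\ge0}\alpha_k^2\le S\big((T+1)\alpha^2+4\alpha\big)\le KM^{-c}\le\min\{M^{-c/2},\,r^4\delta/2\}.$$
So assumption 3 holds, and the probability of any skipped update is at most $\delta/2$.

Let $\mathcal A$ be the part of $\mathcal G$ on which the weights converge and no update is skipped. There the guarded and the unmodified algorithms coincide. Since $\alpha_k\le4/k$ for $k\ge2T$, Eq. (17) yields Eq. (2). ∎

**Proof of Theorem 3**

Fix $\delta$, and take $k_*$, $\mathcal G(k)$ and $\Sigma$ as in the proof of Theorem 1. Implied constants may now depend on everything except the time index. Since $g$ is odd, $W_k\Sigma$ obeys the same recursion for $k\ge k_*$. We may therefore assume $\Sigma=I$.

Fix $l>j$, and write $y_k=q_{lj}(k)$ and $\Gamma=d_j(e_j)-d_l(e_j)$. Lemma 2, Eqs. (4), (7), (11) and (17), and the assumption on $D$ give
$$y_{k+1}=y_k-\alpha_k\Gamma y_k+\alpha_k\xi_k+\alpha_k\varrho_k,$$
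where
$$\xi_k=\mathcal T(H_k-E_kH_k)_{lj},\qquad E\{|\varrho_k|;\mathcal G(k)\}=O(\alpha_k).$$
Summing over $k_*\le i<k$, we get
$$\Gamma\sum_iy_i=\sum_i\xi_i+\sum_i\varrho_i+\sum_i\frac{y_i-y_{i+1}}{\alpha_i}.$$

On $\mathcal G$, the second sum on the right has expected modulus $O(k^{1-\rho})$. For the third, summation by parts and $E\{|y_i|;\mathcal G\}=O(i^{-\rho/2})$ give expected modulus $O(k^{\rho/2})$. Both bounds are $o(\sqrt k)$.

Let $\xi_i^0=s\,e_l^Tx_i\,g(e_j^Tx_i)$, which has mean zero by (A1). The variables $(\xi_i-\xi_i^0)1_{\mathcal G(i)}$ are martingale differences. Their conditional variances are at most
$$\big(2E_i\|h(w_j)-h(e_j)\|^2+8\sigma^2\Phi_m(i)\big)1_{\mathcal G(i)},$$
where $w_j$ is taken at time $i$ and $h$ is evaluated at $x_i$. This expression is bounded and tends to zero almost surely. By dominated convergence, the sum of these differences is $o(\sqrt k)$ in $L^2$.

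Hence, on $\mathcal G$,
$$k^{-1/2}\sum_{i<k}y_i-k^{-1/2}\sum_{i<k}\xi_i^0/\Gamma\to0\quad\text{in probability}.$$
Equation (21) determines the diagonal and upper entries from the lower ones. Its right side, like $W_i-Q_i$, has expected norm $O(\alpha_i)$ on $\mathcal G$, so these errors also sum to $o(\sqrt k)$.

Since $\delta$ is arbitrary, $\sqrt k(\bar W_k-W_*)$ differs from $k^{-1/2}$ times a sum of $k$ independent copies of $Y$ by a term that tends to zero in probability. The classical central limit theorem completes the proof. ∎

## References

1. P. Ablin, S. Vary, B. Gao and P.-A. Absil 2023, "Infeasible deterministic, stochastic, and variance-reduction algorithms for optimization under orthogonality constraints," arXiv:2303.16510.
2. Z. Allen-Zhu and Y. Li 2017, "First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate," in *Proc. 58th IEEE Symp. on Foundations of Computer Science*.
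3. G. Ben Arous, R. Gheissari and A. Jagannath 2021, "Online stochastic gradient descent on non-convex losses from high-dimensional inference," *J. Machine Learning Research* **22**(106), 1–51.
4. C. Croux and A. Ruiz-Gazen 2005, "High breakdown estimators for principal components: The projection-pursuit approach revisited," *J. Multivariate Analysis* **95**, 206–226.
5. W. Gao, Y. Li and B. Lu 2021, "Global convergence of triangularized orthogonalization-free method," arXiv:2110.06212.
6. R. Ge, F. Huang, C. Jin and Y. Yuan 2015, "Escaping from saddle points: Online stochastic gradient for tensor decomposition," in *Proc. 28th Conf. on Learning Theory*, pp. 797–842.
7. D. Huang, J. Niles-Weed and R. Ward 2021, "Streaming k-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates," in *Proc. 34th Conf. on Learning Theory*.
8. A. Hyvärinen and E. Oja 1998, "Independent component analysis by general nonlinear Hebbian-like learning rules," *Signal Processing* **64**, 301–313.
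9. C. J. Li, M. Wang, H. Liu and T. Zhang 2018, "Diffusion approximations for online principal component estimation and global convergence," arXiv:1808.09645.
10. X. Liang 2021, "On the optimality of the Oja's algorithm for online PCA," arXiv:2104.00512.
11. J.-G. Liu and Z. Liu 2022, "Convergence of Oja's online principal component flow," arXiv:2202.11308.
12. A. F. Magyar and D. E. Tyler 2014, "The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions," *Biometrika* **101**, 673–688.
13. E. Oja and J. Karhunen 1985, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Appl.* **106**, 69–84.
14. E. Oja and L. Wang 1996, "Robust fitting by nonlinear neural units," *Neural Networks* **9**, 435–444.
15. R. Pemantle 1990, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability* **18**, 698–712.
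16. T. Pham, A. Rinaldo and P. Sarkar 2026, "Streaming PCA: Averaging from a geometric perspective," arXiv:2609.23332.
17. B. T. Polyak and A. B. Juditsky 1992, "Acceleration of stochastic approximation by averaging," *SIAM J. Control and Optimization* **30**, 838–855.
18. H. Robbins and D. Siegmund 1971, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics* (Academic Press, New York), pp. 233–257.
19. V. Q. Vu and J. Lei 2013, "Minimax sparse principal subspace estimation in high dimensions," *Annals of Statistics* **41**, 2905–2947.
20. L. Wang and J. Karhunen 1996, "A unified neural bigradient algorithm for robust PCA and MCA," *Int. J. Neural Systems* **7**(1), 53–67.
21. H. Xu and H. Li 2026, "Inference and uncertainty quantification for streaming r-PCA," arXiv:2608.18374.
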